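# The upper optimal value bound in quasiconvex programming with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest optimal value of a nonlinear program whose data range over compact intervals. The known general formula needs a zero duality gap in every scenario, and a dual problem whose objective and constraints share no parameter. We treat programs that are quasiconvex in the variables and quasiconcave in the parameters, have $k$ quasilinear equations, and have separate parameters in the objective and in each constraint. The bound then lies between the largest value of $2^k$ non-interval primal programs and the limit of this value under a vanishing relaxation. The limit is exact if the Lagrangian duality gaps are zero. The unrelaxed value is exact without either hypothesis in several general situations, including compact domains and convex polynomial programs with affine parameters. For interval linear data combined with constraints from a fixed finite family of closed convex semialgebraic sets, we prove a dichotomy. If no set of the family has an asymptote, the formula is always exact. Otherwise, with coefficients in a suitable number field, comparing the bound with zero is complete for the existential theory of the reals, even if intervals occur only in linear inequalities. We also settle a question on interior points of interval geometric programs.

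**Keywords** Interval systems · Quasiconvex programming · Optimal value range · Duality gap · Asymptote · Computational complexity

**Mathematics Subject Classification** 90C30 · 90C31 · 90C60

## 1 Introduction

When the data of an optimization problem are known only up to intervals, each choice of values, called a scenario, has its own optimal value. The supremum $\overline f$ of these values is the cost that a decision maker must be prepared to pay. One would like to obtain it from problems that contain no intervals.

Hladík (2011, Theorem 4) gave a general reduction of this kind. It expresses $\overline f$ by an optimization over the union of the dual feasible sets, and it is exact under two hypotheses:

- (H1) the duality gap is zero in every scenario;
- (H2) no interval parameter occurs in both the dual objective and the dual constraints.

Hypothesis (H1) can fail for second-order cone programs, and (H2) fails already for a quadratic objective with an uncertain Hessian and free variables.

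Further results concern particular classes. For linear programs, see Fiedler et al. (2006) and, on the role of (H1), Novotná et al. (2020). For convex quadratic programs, Li et al. (2015) weakened the hypotheses, and Hladík (2017) treated the general form and discussed quadratic constraints. In robust optimization, the worst scenario is known to match the robust counterpart for inequalities with constraint-wise uncertainty and a compact domain. This is due to Ben-Tal and Nemirovski (1999) for linear problems, and to Marandi and den Hertog (2018) for convex–concave ones. The related principle "primal worst equals dual best" was developed by Beck and Ben-Tal (2009) and Zhen et al. (2021).

In this paper we replace the dual problem by $2^k$ primal ones, where $k$ is the number of uncertain equations. We assume quasiconvexity in the variables, quasiconcavity in the parameters, and separate parameters for the objective and each constraint. Hladík's theorem does not require this structure, but both classes of his paper have it, geometric programs after a substitution. In this setting, and for the Lagrangian dual, Theorem 5 removes (H2). It also removes (H1) in four general cases, and after all but countably many widenings of the right-hand sides.

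We then determine how far such a reduction can go. For interval linear data and constraints from a finite family of closed convex semialgebraic sets, Theorem 8 gives a complete answer. Either no set has an asymptote, and our formula holds with no further assumption, or the problem is $\exists\mathbb R$-complete even for $k=0$. The second alternative includes second-order cone and semidefinite programming. The last two sections treat quadratic and geometric programs and answer the question raised in connection with Hladík (2011, Proposition 10). The lower bound of the optimal values needs no duality, and we do not revisit it.

We write $\boldsymbol A=[\underline A,\overline A]$ for an interval matrix, $A_c$ for its midpoint and $A_\Delta$ for its radius. Absolute values are entrywise, and $\inf\emptyset=\infty$. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to real solvability of polynomial systems, and $\forall\mathbb R$ consists of their complements. An *asymptote* of a closed convex set is an affine subspace that misses the set but has distance zero from it. We use three known results.

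**Theorem 1** (Sion 1958) *Let $S$ be a nonempty convex set and $P$ a nonempty compact convex set. Let $G:S\times P\to\mathbb R$ be continuous in each argument, quasiconvex in the first and quasiconcave in the second. Then*
$$\max_{p\in P}\inf_{x\in S}G(x,p)=\inf_{x\in S}\max_{p\in P}G(x,p).$$

*Proof* See Sion (1958). □

**Theorem 2** (Klee 1960; Belousov and Klatte 2002) *A closed convex set has no asymptote iff all its linear images are closed. This property is preserved by finite intersections and affine preimages. Solution sets of finitely many convex polynomial inequalities, in particular polyhedra, have it.*

*Proof* See Martínez-Legaz et al. (2018), Theorem 1, Proposition 6 and Corollaries 3 and 4. □

**Theorem 3** (Abrahamsen et al. 2018) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^\nu$.*

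*Proof* See Abrahamsen et al. (2018), Theorem 7. □

## 2 General approach

Consider the family of programs
$$
\begin{aligned}
f(\omega)=\inf\ F_0(x,p_0)\quad\text{subject to}\quad & x\in X,\\
&F_i(x,p_i)\le0,\quad i=1,\dots,m,\\
&H_j(x,q_j)=0,\quad j=1,\dots,k.
\end{aligned}\tag{1}
$$
The set $X\subseteq\mathbb R^n$ is convex, not necessarily closed, and holds constraints with exact data. The vectors $p_i$ and $q_j$ range independently over interval vectors, and $\omega$ is the scenario they form. We seek $\overline f=\sup_\omega f(\omega)$ under the following standing assumption.

**(A)** Each of $F_0,\dots,F_m,\pm H_1,\dots,\pm H_k$ is continuous in each of its two arguments, quasiconvex in $x\in X$, and quasiconcave in its parameter vector.

A parameter may occur repeatedly within one function. We call (1) *convex* if the $F_i$ are convex and the $H_j$ are affine in $x$.

The *envelope* of a function $G$ as in (A) is $\overline G(x)=\max_pG(x,p)$. It is quasiconvex and lower semicontinuous. A vector $p^*$ is a *worst parameter* of $G$ if $G(\cdot,p^*)=\overline G$ on $X$. An inequality is *ordered* if $F_i$ has a worst parameter, and an equation is ordered if both $H_j$ and $-H_j$ have one. For instance, interval linear constraints are ordered when every variable with an uncertain coefficient is non-negative on $X$.

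Number the constraints by $r=1,\dots,m+k$. Put $e_r=0$ if constraint $r$ is ordered, and $e_r=1$ otherwise. For $s\in\{\pm1\}^k$ let $G^s_i=F_i$ and $G^s_{m+j}=s_jH_j$. For $\varepsilon\in\mathbb R$ define the non-interval quasiconvex programs
$$
\varphi_s(\varepsilon)=\inf\ \overline F_0(x)\quad\text{subject to}\quad x\in X,\quad \overline{G^s_r}(x)\le e_r\varepsilon,\quad r=1,\dots,m+k,\tag{2}
$$
and let
$$\varphi(\varepsilon)=\max_{s\in\{\pm1\}^k}\varphi_s(\varepsilon).$$
The function $\varphi$ is nonincreasing, and $\varphi(\varepsilon+)$ denotes its limit from the right.

We compare $\varphi$ with the Lagrangian dual values
$$
g(\omega)=\sup_{y\ge0,\;v}\ \inf_{x\in X}\Big(F_0(x,p_0)+\sum_iy_iF_i(x,p_i)+\sum_jv_jH_j(x,q_j)\Big),\qquad \overline g=\sup_\omega g(\omega).
$$
Finally, for $\delta\ge0$, let $\overline f_\delta$ be the upper bound of (1) after the right-hand side of each non-ordered constraint is replaced by its own interval $[-\delta,\delta]$. Thus $\overline f_0=\overline f$.

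We begin with a nonlinear version, for strict inequalities, of the theorem of Rohn and Kreslová (1994).

**Lemma 4** *Let $S\subseteq X$ be convex, and let $G_0,\dots,G_\rho$ be functions as in* (A) *with independent parameters. If the system $G_r(x,p_r)<0$, $r=0,\dots,\rho$, has a solution in $S$ for every choice of parameters, then so does the system $\overline G_r(x)<0$, $r=0,\dots,\rho$.*

*Proof* We replace the functions by their envelopes one at a time. Suppose that $G_0,\dots,G_{l-1}$ have been replaced and that the system is still solvable for all remaining parameters. Fix $p_{l+1},\dots,p_\rho$, and let $S'$ be the convex set of points of $S$ satisfying all inequalities except the $l$th. Then $\inf_{S'}G_l(\cdot,p_l)<0$ for every $p_l$. The maximum in Theorem 1 is attained, so $\inf_{S'}\overline G_l<0$. Hence $G_l$ can be replaced too. □

We can now state the main result.

**Theorem 5** *Under assumption* (A),
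$$\overline g\le\varphi(0+)\le\overline f\le\varphi(0).\tag{3}$$

(a) *If $f(\omega)=g(\omega)$ for all $\omega$, then $\overline f=\varphi(0+)$.*

(b) *Whatever the duality gaps are, $\overline f=\varphi(0)$ holds in each of the following cases:*

- (i) *all constraints are ordered;*
- (ii) *$X$ is compact;*
- (iii) *the epigraphs over $X$ of $\overline F_0$ and of all $\overline{G^s_r}$ are closed convex sets without asymptotes;*
- (iv) *the program is convex and $\varphi(\varepsilon)<\infty$ for some $\varepsilon<0$.*

(c) *The equality $\overline f_\delta=\varphi(-\delta)$ holds for all but countably many $\delta\ge0$. If the program is convex, there is at most one exception.*

*Proof* In the first two steps we prove
$$\varphi\big((-\delta)+\big)\le\overline f_\delta\le\varphi(-\delta)\qquad\text{for all }\delta\ge0.\tag{4}$$

1\. (Upper estimate) Let $\alpha>\varphi(-\delta)$, and fix a scenario with right-hand sides $\beta_r\in[-e_r\delta,e_r\delta]$. The set
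$$S=\{x\in X\mid F_0(x,p_0)<\alpha,\ F_i(x,p_i)\le\beta_i,\ i=1,\dots,m\}$$
is convex. For every $s$, problem (2) supplies a point $x^s\in S$ with
$$s_j\big(H_j(x^s,q_j)-\beta_{m+j}\big)\le0,\qquad j=1,\dots,k.$$

Pair the points whose sign vectors differ only in the first entry. By continuity, the segment joining a pair contains a point that satisfies the first equation. This point lies in $S$. It also keeps the inequalities for $j\ge2$, because the functions $\pm H_j$ are quasiconvex. We obtain $2^{k-1}$ points and repeat the step with the second entry. Equations already satisfied stay satisfied, since their solution sets are convex. After $k$ steps we have a feasible point with objective value below $\alpha$. Hence $\overline f_\delta\le\alpha$.

2\. (Lower estimate) Let $\alpha>\overline f_\delta$ and $\varepsilon>-\delta$, and fix $s$. Let $S$ be the convex set of all $x\in X$ with $\overline{G^s_r}(x)\le0$ for every ordered constraint $r$.

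Choose arbitrary parameters for the objective and the non-ordered constraints. Give each ordered constraint a worst parameter of $G^s_r$. Give the non-ordered inequalities the right-hand side $-\delta$, and the non-ordered equations the right-hand side $-s_j\delta$. This scenario has a feasible point with $F_0<\alpha$. The point lies in $S$ and satisfies $G^s_r\le-\delta<\varepsilon$ for all non-ordered $r$.

Lemma 4, applied to $F_0-\alpha$ and to these functions $G^s_r-\varepsilon$, gives $\varphi_s(\varepsilon)<\alpha$. This proves (4).

3\. (Dual bound) Fix $\omega$, $y\ge0$ and $v$, and choose $s$ with $s_jv_j=|v_j|$. For $\varepsilon>0$, the Lagrangian at any feasible point $x$ of (2) is at most $\overline F_0(x)+\varepsilon(\|y\|_1+\|v\|_1)$. Its infimum over $X$ is therefore at most $\varphi(0+)$. Together with (4) for $\delta=0$, this gives (3). Part (a) follows, since its hypothesis implies $\overline g=\overline f$.

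4\. (Continuity) A monotone function has at most countably many discontinuities. If the program is convex, then $\varphi$ is convex. It is then finite and continuous, or identically $-\infty$, on the interior of $\{\varepsilon\mid\varphi(\varepsilon)<\infty\}$. This set is empty, a half-line or the whole line, so only its endpoint can be a discontinuity. By (4), we get (c) and (b)(iv). In case (i), $\varphi$ is constant.

5\. (Closedness) For cases (ii) and (iii), let $\alpha>\varphi(0+)$ and fix $s$. The set
$$Z=\{(x,\varepsilon)\in X\times\mathbb R\mid \overline F_0(x)\le\alpha,\ \overline{G^s_r}(x)\le e_r\varepsilon\ \text{ for all }r\}$$
has a point at every level $\varepsilon>0$. Its projection onto the $\varepsilon$-axis is closed. In case (ii) this follows from compactness and lower semicontinuity, and in case (iii) from Theorem 2. Thus $Z$ has a point with $\varepsilon=0$, and $\varphi_s(0)\le\alpha$. Hence $\varphi(0)=\varphi(0+)$. □

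The use of $2^k$ sign vectors goes back to Rohn's characterization of strong solvability of interval linear equations; see Fiedler et al. (2006, Chap. 2). For $k=0$ and convex–concave functions, case (ii) is contained in Marandi and den Hertog (2018).

None of the three structural requirements can be omitted, even for $X=[-1,1]$ and $p\in[-1,1]$. In each of the following programs $\overline f=0$.

- Minimizing $-x^2$ subject to $x=0$ violates quasiconvexity, and $\varphi(0)=-1$.
- Minimizing $(x-p)^2$ violates quasiconcavity, and $\varphi(0)=1$.
- Minimizing $0$ subject to $x\le p$ and $-x\le-p$ uses a shared parameter, and $\varphi(0)=\infty$.

The second program is brought under (A) by a new variable $t=x-p$. The same device admits uncertain affine expressions inside arbitrary convex functions, even if several constraints and the objective use the same expression.

**Corollary 6** *Let $\phi:\mathbb R^{n+k}\to\mathbb R\cup\{\infty\}$ be any convex function. The upper bound of $\inf\{\phi(x,Ax-b)\mid x\ge0\}$ over $A\in\boldsymbol A$ and $b\in\boldsymbol b$ is attained in one of the scenarios*
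$$A=A_c+\operatorname{diag}(s)A_\Delta,\qquad b=b_c-\operatorname{diag}(s)b_\Delta,\qquad s\in\{\pm1\}^k.$$

*Proof* Minimize $z$ over $X=\{(x,t,z)\mid x\ge0,\ \phi(x,t)\le z\}$ subject to $Ax-b-t=0$. All equations are ordered, and the displayed scenario $\omega_s$ consists of worst parameters of the functions $s_jH_j$. Hence $\varphi_s(0)\le f(\omega_s)\le\overline f$, and $\overline f=\varphi(0)$ by Theorem 5(b)(i). □

This covers interval semidefinite programs in non-negative variables, with no constraint qualification.

*Example 7* Minimize $-x_3$ over $X=\{x\mid x_1,x_2\ge0,\ x_3^2\le x_1x_2,\ x_3\le1\}$ subject to $[1,2]x_1=[0,1]$. Every scenario has dual value $-1$, so $\overline g=-1$. The two programs (2) have the constraints $2x_1\le0$ and $x_1\ge1$, with values $0$ and $-1$. The equation is ordered, so $\overline f=0$. The dual approach misses this value.

## 3 Convex semialgebraic programming

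Let $\mathcal K$ be a fixed finite family of closed convex sets, each described by a Boolean combination of polynomial inequalities with rational coefficients. A *program over $\mathcal K$* has the form
$$
\inf\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\le b,\quad Ex=h,\quad B_lx+r_l\in K_l,\quad l=1,\dots,N,\tag{5}
$$
where $K_l\in\mathcal K$. The entries of $c,A,b,E,h$ range independently over intervals, while $B_l$ and $r_l$ are exact. Exact equations are written as pairs of inequalities, and $k$ is the number of rows of $E$. In complexity statements, all coefficients and interval endpoints belong to a fixed real number field $\mathbb F$.

Taking for $X$ the set given by the last $N$ constraints, we obtain
$$
\begin{aligned}
\varphi_s(0)=\inf\ c_c^{\mathrm T}x+c_\Delta^{\mathrm T}|x|\quad\text{subject to}\quad&A_cx+A_\Delta|x|\le\underline b,\quad x\in X,\\
&\operatorname{diag}(s)(E_cx-h_c)+E_\Delta|x|+h_\Delta\le0.
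\end{aligned}\tag{6}
$$
Replacing $|x|$ by a new vector $u\ge\pm x$ makes (6) a non-interval program over $\mathcal K$.

**Theorem 8** (a) *If no member of $\mathcal K$ has an asymptote, then $\overline f=\max_s\varphi_s(0)$ for every program over $\mathcal K$.*

(b) *If some member has an asymptote, then there is a field $\mathbb F$, depending only on $\mathcal K$, for which deciding $\overline f>0$ is $\exists\mathbb R$-complete. Hardness holds already for programs with $k=0$, $c=0$, $\varphi(0+)=0$ and $\varphi(0)=\infty$.*

Part (a) follows from Theorems 2 and 5(b)(iii), because the envelopes in (6) are polyhedral functions. We prove part (b) in the next two subsections.

### 3.1 Hardness

Call a set $D\subseteq\mathbb R^2$ a *corner* if

- (D1) $\sigma\ge0$ for all $(\sigma,\tau)\in D$;
- (D2) the set $\{\tau\mid(0,\tau)\in D\}$ consists of positive numbers and has infimum $0$;
- (D3) for every real $\mu$ there is $(\sigma,\tau)\in D$ with $\sigma>0$ and $\tau\le\mu\sigma$.

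An example is $\{(\sigma,\tau)\mid\sigma\ge0,\ \tau>-\sqrt\sigma\}$.

**Lemma 9** *If $K\in\mathcal K$ has an asymptote, then some corner is the projection of the feasible set of a non-interval program over $\{K\}$ with real algebraic coefficients.*

*Proof* 1\. (A strict inequality) By Theorem 2, some linear image $\Pi K$ is not closed. Choose $z^0\in\operatorname{cl}(\Pi K)\setminus\Pi K$, and choose $z^1$ in the relative interior of $\Pi K$. For $\theta\in[0,1]$, the point $z^0+\theta(z^1-z^0)$ lies in $\Pi K$ iff $\theta>0$.

2\. (A tangent direction) For $x\in K$ let $T_x=\{\lambda(x'-x)\mid\lambda\ge0,\ x'\in K\}$. We claim that some $T_x$ is not closed; compare Klee (1959).

Suppose that all these cones are closed, and work in the affine hull of $K$. The set $K$ is the intersection of its supporting half-spaces at those points where the supporting hyperplane is unique (Rockafellar 1970, Theorem 18.8). At such a point, $T_x=\operatorname{cl}T_x$ is a half-space. The supporting hyperplane therefore meets $K$ in a facet, that is, a face of codimension one.

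The relative interiors of distinct facets are disjoint and open in the boundary of $K$, so there are at most countably many facets. Their unit normals form a semialgebraic set, and a countable semialgebraic set is finite. Hence $K$ is a polyhedron, which contradicts Theorem 2. The claim follows.

Choose $x^0\in K$ and $v\in\operatorname{cl}T_{x^0}\setminus T_{x^0}$, and choose $v'$ in the relative interior of $T_{x^0}$. Then $v+\eta v'\in T_{x^0}$ for all $\eta>0$.

3\. (The corner) Let $D$ consist of the pairs $(\sigma,\tau)$ for which there are $w,\theta,\gamma$ with
$$
\begin{gathered}
w\in K,\qquad \Pi w=z^0+\theta(z^1-z^0),\qquad0\le\theta\le1,\\
x^0+\gamma v+\sigma v'\in K,\qquad\gamma,\sigma\ge0,\qquad\tau=\theta-\gamma.
\end{gathered}
$$
Condition (D1) is clear. If $\sigma=0$, then $\gamma=0$ because $v\notin T_{x^0}$. So $\tau$ ranges over $(0,1]$, which gives (D2). For each $\eta>0$ there is $\gamma>0$ with $x^0+\gamma(v+\eta v')\in K$. Taking $\sigma=\eta\gamma$ and $\theta=\min\{1,\gamma/2\}$ yields $\tau/\sigma\le-1/(2\eta)$, which gives (D3).

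That $D$ is a corner is a first-order property of the constants $\Pi,z^0,z^1,x^0,v,v'$, with rational coefficients. By Tarski's transfer principle, these constants can be chosen real algebraic. □

A corner makes two separate infeasibility arguments refer to the same scenario. The next lemma uses this to encode multiplication by parallel vectors, in the manner of the classical von Staudt constructions.

**Lemma 10** *From a system as in Theorem 3 one can compute, in polynomial time, rational interval data $\boldsymbol A,\boldsymbol a,\boldsymbol a'$ with $\boldsymbol a'$ nondegenerate such that the following holds for every corner $D$. The system*
$$Au\le0,\qquad\sigma\le a^{\mathrm T}u,\qquad\tau\le a'^{\mathrm T}u,\qquad(\sigma,\tau)\in D\tag{7}$$
*has an infeasible scenario iff the given system is solvable. Moreover, no point $(u,\sigma,\tau)$ satisfies* (7) *in all scenarios.*

*Proof* 1\. (Construction) Replace each equation $\xi_i=1$ by $\xi_i\xi_i=1$. Add a new variable with this equation, so that at least one product occurs. We may also assume that the additive equations alone are solvable in $[\frac12,2]^\nu$. If linear programming shows that they are not, use the unsolvable system $\xi_1\xi_1=1$, $\xi_2\xi_2=1$, $\xi_1+\xi_1=\xi_2$ instead.

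Introduce unknowns $Y_0,\dots,Y_\nu\in\mathbb R^2$ and the equations
$$
\begin{aligned}
Y_0&=(1,1),\\
Y_i-[\tfrac12,2]\,Y_0&=(0,0),&&i=1,\dots,\nu,\\
Y_i+Y_j-Y_l&=(0,0)&&\text{for each equation }\xi_i+\xi_j=\xi_l.
\end{aligned}\tag{8}
$$
For each equation $\xi_i\xi_j=1$, introduce two further unknowns $U,V\in\mathbb R^2$ and the equations
$$
\begin{gathered}
U=([\tfrac12,2],1),\qquad U-Y_i=(0,[-1,1]),\\
V=(1,[\tfrac12,2]),\qquad V-Y_j=([-1,1],0),\\
U-[\tfrac12,2]\,V=(0,0).
\end{gathered}\tag{9}
$$
All intervals are independent, and an interval multiplying a vector takes the same value in both coordinates. Collect the first coordinates of all unknowns in $y$ and the second coordinates in $y'$. Then (8)–(9) reads
$$A^{\mathrm T}y=a,\qquad A^{\mathrm T}y'=a',\qquad A\in\boldsymbol A,\ a\in\boldsymbol a,\ a'\in\boldsymbol a'.\tag{10}$$
This defines the interval data. Each of their entries occurs only once in (7).

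2\. (Solutions of (10)) In any solution, (8) gives $Y_i=(\xi_i,\xi_i)$, where $\xi\in[\frac12,2]^\nu$ satisfies the additive equations. The first four equations of (9) give $U=(\xi_i,1)$ and $V=(1,\xi_j)$. The last one gives $\xi_i=\lambda$ and $1=\lambda\xi_j$ for some $\lambda$, so $\xi_i\xi_j=1$. Conversely, every solution $\xi$ of the given system defines a scenario and a solution of (10) by these formulae.

Thus (10) is solvable in some scenario iff the given system is solvable. Every solution has $y,y'>0$.

3\. (Feasibility of (7)) Fix a scenario. If (10) is solvable, any point of (7) satisfies
$$\sigma\le y^{\mathrm T}Au\le0,\qquad\tau\le y'^{\mathrm T}Au\le0.$$
This contradicts (D1) and (D2), so (7) is infeasible.

If $A^{\mathrm T}y=a$ is unsolvable, there is $u^0$ with $Au^0=0$ and $a^{\mathrm T}u^0=1$. By (D3), choose $(\sigma,\tau)\in D$ with $\tau\le\sigma\,a'^{\mathrm T}u^0$. Then $u=\sigma u^0$ satisfies (7).

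If $A^{\mathrm T}y=a$ is solvable and $A^{\mathrm T}y'=a'$ is not, there is $u^0$ with $Au^0=0$ and $a'^{\mathrm T}u^0=1$. Necessarily $a^{\mathrm T}u^0=0$. Choose $(0,\tau)\in D$ and put $u=\tau u^0$. Again (7) holds.

So a scenario of (7) is infeasible exactly when (10) is solvable in it. With step 2, this proves the first assertion.

4\. (No common point) Take a solution $\xi\in[\frac12,2]^\nu$ of the additive equations, and define the unknowns from it as in step 2. With $\lambda=\xi_i$ in each last equation of (9), we get a scenario in which $A^{\mathrm T}y=a$ and $y>0$. With $\lambda=1/\xi_j$, we get one in which $A^{\mathrm T}y'=a'$ and $y'>0$. A point feasible in both has $\sigma\le0$ and $\tau\le0$, which is impossible. □

*Proof of hardness in Theorem 8(b)* Describe the corner in (7) by Lemma 9, let $\mathbb F$ be generated by the constants used there, and take the zero objective. Then $k=0$. By Lemma 10, $\overline f=\infty$ if the given system is solvable, and $\overline f=0$ otherwise. The last assertion of that lemma gives $\varphi(0)=\infty$.

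The inequality $\tau\le a'^{\mathrm T}u$ is not ordered, since $u$ is free and $\boldsymbol a'$ is nondegenerate. For $\varepsilon>0$, take $u=0$, $\sigma=0$ and, by (D2), a suitable $\tau\in(0,\varepsilon]$. This point is feasible for (2), so $\varphi(0+)=0$. □

### 3.2 Exact certificates

Membership in $\exists\mathbb R$ rests on facial reduction (Borwein and Wolkowicz 1981; Ramana 1997).

**Lemma 11** *For every fixed $\mathcal K$ and $\mathbb F$, deciding $\overline f>0$ for programs over $\mathcal K$ belongs to $\exists\mathbb R$.*

*Proof* Fix a scenario and a real number $\alpha$. Let $K_l\subseteq\mathbb R^{d_l}$, and consider the polyhedron
$$P=\{(B_lx+r_l)_{l=1}^N\mid Ax\le b,\ Ex=h,\ c^{\mathrm T}x\le\alpha\}.$$
We need a certificate that $P$ misses $\prod_lK_l$. If $P$ is empty, Farkas' lemma provides one. Otherwise let $T=1+\sum_ld_l$. The certificate consists of affine functions $\psi^t_l$ on $\mathbb R^{d_l}$, for $0\le t<T$, and of possibly empty affine subspaces $M^t_l$, with $M_l^0=\mathbb R^{d_l}$, such that
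$$
\psi_l^t\ge0\ \text{ on }K_l\cap M_l^t,\qquad\sum_l\psi^t_l(w_l)\le0\ \text{ on }P,\qquad M_l^{t+1}=\{w\in M_l^t\mid\psi^t_l(w)=0\},
$$
and $K_l\cap M_l^T=\emptyset$ for some $l$.

By induction, any point of $P\cap\prod_lK_l$ lies in $\prod_lM_l^t$ for all $t$. A certificate therefore proves disjointness.

Conversely, assume disjointness, and suppose that $R=\prod_l(K_l\cap M^t_l)$ is still nonempty. By Rockafellar (1970, Theorem 20.2), some affine function is non-positive on $P$, non-negative on $R$, and not identically zero on $R$. Since $R$ is a product, its constant term can be distributed so that the function equals $\sum_l\psi_l^t(w_l)$ with $\psi^t_l\ge0$ on $K_l\cap M_l^t$. At least one factor of $R$ then loses dimension or becomes empty. Some factor is thus empty after at most $T$ steps, and we pad the certificate with zero functions.

Each $M_l^t$ is described by $d_l$ equations. Every condition on $K_l$, $M_l^t$, $M_l^{t+1}$ and $\psi_l^t$ alone is therefore one of finitely many first-order formulae, and has a fixed quantifier-free equivalent. By Farkas' lemma, the conditions on $P$ amount to the existence of multipliers satisfying polynomial equations and inequalities in the scenario data. A generator of $\mathbb F$ is specified by its minimal polynomial and an isolating interval. We obtain an existential formula of polynomial size in the scenario, $\alpha$ and the certificate.

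A certificate exists whenever $\alpha<f(\omega)$, and its existence implies $\alpha\le f(\omega)$. Hence $\overline f>0$ iff the formula is satisfiable with $\alpha>0$. □

This completes the proof of Theorem 8. It also expresses $\overline f$, for every program over $\mathcal K$, as the supremum of $\alpha$ subject to a single nonconvex system. The next corollary says when non-interval programs of the original convex type suffice.

**Corollary 12** *Assume $\exists\mathbb R\ne\forall\mathbb R$. The following are equivalent:*

- *no member of $\mathcal K$ has an asymptote;*
- *for every $\mathbb F$, the question $\overline f>0$ for programs over $\mathcal K$ with $k=0$ is decidable in polynomial time, given an oracle for feasibility of non-interval programs over $\mathcal K$.*

*Proof* Without asymptotes, $\overline f$ is the value of the single program (6). By Theorem 2 this value is attained when finite. So $\overline f\le0$ iff (6) has a feasible point with non-positive objective value, and one query suffices.

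Conversely, non-interval feasibility is in $\exists\mathbb R$, and infeasibility is in $\exists\mathbb R$ by Lemma 11 with $c=0$. One can therefore guess and verify all oracle answers together with their real certificates. By the verifier characterization of $\exists\mathbb R$ (Erickson et al. 2020), any problem decidable with this oracle lies in $\exists\mathbb R\cap\forall\mathbb R$. If some member had an asymptote, Theorem 8(b) would give $\exists\mathbb R=\forall\mathbb R$. □

A closed convex cone has no asymptote iff it is polyhedral (Martínez-Legaz et al. 2018, Corollary 6). Hence Theorem 8(b) applies whenever $\mathcal K$ contains a non-polyhedral cone.

*Example 13* Let $K=\{z\in\mathbb R^3\mid z_1,z_2\ge0,\ z_3^2\le z_1z_2\}$. This is a rotated second-order cone, and also the cone of positive semidefinite $2\times2$ matrices. The constraints
$$(\sigma,1,\gamma)\in K,\qquad(\tau+\gamma,w,1)\in K$$
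project onto the corner $\{\sigma\ge0,\ \tau>-\sqrt\sigma\}$. Rational coefficients therefore suffice for this cone.

The difficulty does not depend on infeasible scenarios. Replace the second constraint by $(\tau+\gamma,w,1-\theta)\in K$, and minimize $\theta\in[0,1]$ subject to these constraints and the linear inequalities of (7). For $\theta=1$, setting all other variables to zero is feasible. For $\theta<1$, feasibility is equivalent to that of (7). Every scenario thus has an optimal solution, with value $0$ or $1$, and distinguishing $\overline f=1$ from $\overline f=0$ is $\exists\mathbb R$-hard.

## 4 Convex quadratic programming

We first record a consequence for polynomials of any degree. It includes quadratic constraints with uncertain Hessians and free variables.

**Proposition 14** *Suppose that every $F_i$ is a convex polynomial in $x$ and is affine in its parameters, and that every $H_j$ is affine in each argument. Let $X$ be given by finitely many convex polynomial inequalities. Then $\overline f=\varphi(0)$.*

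*Proof* Each envelope is a maximum over the finitely many vertices of a parameter box. Its epigraph over $X$ is therefore given by finitely many convex polynomial inequalities. Apply Theorems 2 and 5(b)(iii). □

Now consider
$$\min\ x^{\mathrm T}Cx+d^{\mathrm T}x\quad\text{subject to}\quad Ax\le b,\quad Ex=h,\tag{11}$$
with interval data. Here $\boldsymbol C$ has symmetric endpoints, and its symmetric members, which are the admissible values of $C$, are all positive semidefinite. Sign restrictions and exact equations are included among the inequalities, and $E$ has $k$ rows. The programs (2) have the linear and absolute value constraints of (6), with $X=\mathbb R^n$, and the convex objective
$$\overline F_0(x)=x^{\mathrm T}C_cx+|x|^{\mathrm T}C_\Delta|x|+d_c^{\mathrm T}x+d_\Delta^{\mathrm T}|x|.$$
Hladík (2017) gave exponential formulae for (11). The following statement confines the exponential factor to $k$, however many free variables and uncertain entries of $C$ there are.

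**Proposition 15** *For* (11) *with rational data, $\overline f$ can be computed exactly in time $2^k$ times a polynomial in the input size.*

*Proof* By Proposition 14, it suffices to compute one $\varphi_s(0)$ in polynomial time. Its feasibility is tested by linear programming, so assume that it is feasible.

On each orthant, the problem is a rational convex quadratic program of polynomial size. Standard size estimates (Kozlov et al. 1980) give a polynomially bounded $\Lambda$ with the following property. If such a program has a finite value, then it has an optimal solution with $\|x\|_\infty\le2^\Lambda$, and the numerator and denominator of its value are at most $2^\Lambda$ in absolute value.

If such a program is unbounded, its objective decreases linearly along a rational ray of polynomial size. It then has a feasible point of value at most $-2^\Lambda-1$ with $\|x\|_\infty\le2^{\Lambda'}$, where $\Lambda'\ge\Lambda$ is polynomially bounded.

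Replace $|x|$ in the constraints by $u\ge\pm x$, and add $\|u\|_\infty\le2^{\Lambda'}$. Minimize the convex function $\overline F_0(x)$ over this polytope to accuracy $2^{-2\Lambda-2}$. The ellipsoid method does so in polynomial time, after passing to the affine hull of the polytope (Grötschel et al. 1988). If the result is below $-2^\Lambda-\frac12$, then $\varphi_s(0)=-\infty$. Otherwise $\varphi_s(0)$ is finite and is recovered by continued fractions. □

*Example 16* Minimize $x_1^2+x_2^2+2cx_1x_2-2x_1$ over $\mathbb R^2$, with $c\in[-\frac12,\frac12]$. Proposition 14 gives
$$\overline f=\min\ \big(x_1^2+x_2^2+|x_1x_2|-2x_1\big)=-1.$$
The optimal value of a scenario is $-1/(1-c^2)$, so the bound is attained only at the midpoint $c=0$.

All duality gaps are zero, but (H2) fails for the Dorn dual, which maximizes $-x^{\mathrm T}Cx$ subject to $2Cx+d=0$. The point $(\frac{16}{15},-\frac4{15})$ is dual feasible for $c=\frac14$, and its largest dual objective value over all $c$ is $-\frac{208}{225}>-1$. The formula of Hladík (2011) therefore overestimates $\overline f$ for this dual.

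## 5 Posynomial geometric programming

Let $I_0,\dots,I_m$ be disjoint index sets, and consider
$$
\inf\ \sum_{i\in I_0}c_i\prod_{j=1}^nx_j^{a_{ij}}\quad\text{subject to}\quad\sum_{i\in I_l}c_i\prod_{j=1}^nx_j^{a_{ij}}\le1,\quad l=1,\dots,m,\qquad x>0,\tag{12}
$$
where the positive coefficients $c_i$ and the exponents $a_{ij}$ range independently over intervals. Put $\xi=\log x$, and replace the $i$th monomial by $c_ie^{t_i}$ with the constraint $a_i^{\mathrm T}\xi\le t_i$. This preserves the optimal value of each scenario and gives a convex program satisfying (A), with $k=0$.

### 5.1 Interior points

Hladík (2011, Proposition 10) showed that the system below is sufficient for the existence of interior points in all scenarios, and asked whether it is necessary. It is.

**Proposition 17** *Every scenario of* (12) *has a point satisfying all constraints strictly iff the system*
$$
\sum_{i\in I_l}\overline c_i\prod_{j=1}^ny_j^{\overline a_{ij}}z_j^{-\underline a_{ij}}<1,\quad l=1,\dots,m,\qquad y_j,z_j\ge1,\quad j=1,\dots,n,\tag{13}
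$$
*is solvable.*

*Proof* If $y,z$ solve (13), then $x_j=y_j/z_j$ is strictly feasible in every scenario.

Conversely, let $S$ be the convex set of pairs $(\xi,t)$ with $\sum_{i\in I_l}\overline c_ie^{t_i}<1$ for $l=1,\dots,m$. For every choice of exponents, the scenario with $c=\overline c$ has a strictly feasible point. Hence the inequalities $a_i^{\mathrm T}\xi-t_i<0$, for $i\in I_1\cup\dots\cup I_m$, have a solution in $S$. Lemma 4 gives $(\xi,t)\in S$ with
$$\overline a_i^{\mathrm T}\xi^+-\underline a_i^{\mathrm T}\xi^-=\max_{a_i\in\boldsymbol a_i}a_i^{\mathrm T}\xi<t_i$$
for all these $i$, where $\xi^+$ and $\xi^-$ are the positive and negative parts of $\xi$. Then $y_j=e^{\xi_j^+}$ and $z_j=e^{\xi_j^-}$ solve (13). □

### 5.2 Upper bound

Under (H1), the upper bound of (12) is given by one efficiently solvable problem (Hladík 2011, Sect. 4.2). Without that hypothesis the problem is hard.

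**Proposition 18** *For* (12) *with rational data, it is $\exists\mathbb R$-hard to distinguish $\overline f=\infty$ from $\overline f=1$. This holds even if the objective is constant and intervals occur only in the exponents of monomial constraints.*

*Proof* In logarithmic variables, the linear inequalities of (7) are monomial constraints, and
$$\tfrac12e^{\gamma-\sigma}+\tfrac12e^{-\gamma-\sigma}\le1,\qquad e^{-\gamma-\tau}+e^{w-\tau}\le1$$
are posynomial constraints with exact data. The latter project onto
$$D=\{(\sigma,\tau)\mid\sigma\ge\log\cosh\gamma\ \text{ and }\ \tau>-\gamma\ \text{ for some }\gamma\}.$$
Conditions (D1) and (D2) hold because $\log\cosh\gamma$ is non-negative and vanishes only at $\gamma=0$. For $\gamma>0$, take $\sigma=\log\cosh\gamma\le\gamma^2/2$ and $\tau=-\gamma/2$. Then $\tau/\sigma\le-1/\gamma$, and letting $\gamma\to0$ gives (D3). So $D$ is a corner. Apply Lemma 10 with the constant objective $1$. □

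For an unsolvable input system, Lemma 10 yields a geometric program whose scenarios are all feasible but have no common feasible point. Proposition 17 therefore has no analogue for non-strict inequalities.

## References

Abrahamsen M, Adamaszek A, Miltzow T (2018) The art gallery problem is ∃ℝ-complete. In: Proceedings of the 50th ACM Symposium on Theory of Computing. Full version: arXiv:1704.06969

Beck A, Ben-Tal A (2009) Duality in robust optimization: primal worst equals dual best. Oper Res Lett 37:1–6

Belousov EG, Klatte D (2002) A Frank–Wolfe type theorem for convex polynomial programs. Comput Optim Appl 22:37–48

Ben-Tal A, Nemirovski A (1999) Robust solutions of uncertain linear programs. Oper Res Lett 25:1–13

Borwein JM, Wolkowicz H (1981) Regularizing the abstract convex program. J Math Anal Appl 83:495–530

Erickson J, van der Hoog I, Miltzow T (2020) Smoothing the gap between NP and ∃ℝ. In: Proceedings of the 61st IEEE Symposium on Foundations of Computer Science

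Fiedler M, Nedoma J, Ramík J, Rohn J, Zimmermann K (2006) Linear optimization problems with inexact data. Springer, New York

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Hladík M (2011) Optimal value bounds in nonlinear programming with interval data. Top 19:93–106

Hladík M (2017) Interval convex quadratic programming problems in a general form. Cent Eur J Oper Res 25:725–737

Klee V (1959) Some characterizations of convex polyhedra. Acta Math 102:79–107

Klee V (1960) Asymptotes and projections of convex sets. Math Scand 8:356–362

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. USSR Comput Math Math Phys 20(5):223–228

Li W, Xia M, Li H (2015) New method for computing the upper bound of optimal value in interval quadratic program. J Comput Appl Math 288:70–80

Marandi A, den Hertog D (2018) When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent? Math Program 170:555–568

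Martínez-Legaz JE, Noll D, Sosa W (2018) Non-polyhedral extensions of the Frank-and-Wolfe theorem. arXiv:1805.03451

Novotná J, Hladík M, Masařík T (2020) Duality gap in interval linear programming. J Optim Theory Appl 184:565–580

Ramana MV (1997) An exact duality theory for semidefinite programming and its complexity implications. Math Program 77:129–162

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

Rohn J, Kreslová J (1994) Linear interval inequalities. Linear Multilinear Algebra 38:79–82

Sion M (1958) On general minimax theorems. Pac J Math 8:171–176

Zhen J, Kuhn D, Wiesemann W (2021) A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760
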